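# Predetermined gradient descent: a short proof of the horizon–dimension bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell proved that $N$ predetermined nonnegative gradient steps on smooth convex functions of $d$ variables leave a worst-case objective gap of order at least
$$N^{-s}(\log N)^{-\kappa_0}\exp\!\big[-a_+(\log N)^2/d-O((\log N)^3/d^2)\big],$$
provided $N$ and $d/\log N$ are large. Here $s=\log_2(1+\sqrt2)$, $\kappa_0\approx0.40998$ and $a_+\approx0.34560$. We give a short self-contained proof for large $N$ and $d\ge6\log N$, with $a_+$ lowered to about $0.26865$. The hard function is built from a logarithmic spiral, and the long steps are selected by a continuity argument. With a triangle in place of the spiral, the proof covers steps of either sign, with exponent $\log_2(1+\sqrt3)<1.45$ and a factor $\exp[-O((\log N)^2/d)]$ in the same range.

## 1 Problem and results

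Gradient descent with schedule $h\in\mathbb R^N$ is the iteration
$$x_t=x_{t-1}-h_t\nabla f(x_{t-1}),\qquad 1\le t\le N.$$
Call $f$ *1-smooth* if its gradient is 1-Lipschitz. Let $W_{N,d}(h)$ be the supremum of $f(x_N)-f(x_*)$ over convex 1-smooth $f$ on $\mathbb R^d$, minimizers $x_*$, and starting points with $\|x_0-x_*\|\le1$. Following Bell [1], put
$$V^+_{N,d}=\inf_{h\ge0}W_{N,d}(h),\qquad V^{\mathbb R}_{N,d}=\inf_{h\in\mathbb R^N}W_{N,d}(h).$$
These values are nondecreasing in $d$, since a function may ignore some of its variables. The letters $c,C$ denote positive absolute constants that may change from line to line. We write
$$L=\log N,\qquad s=\log_2(1+\sqrt2),\qquad D=2\sqrt2(1+\sqrt2)\log2,\qquad \kappa_0=\frac{\pi^2}{4Ds}.$$

Theorem 3.1 states that
$$V^+_{N,d}\ge cN^{-s}L^{-\kappa_0}\exp\Big\{-\frac sD\frac{L^2}d-C\frac{L^3}{d^2}\Big\}\qquad(N\text{ large},\ d\ge6L),\tag{1}$$
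$$V^+_{N,N+1}\ge cN^{-s}[\log(N+2)]^{-\kappa_0}\qquad(N\ge1).\tag{2}$$
This contains the main theorem of [1], Theorem 3.1 there, which has $a_+=(s+2)/(2D)\approx0.34560$ in place of $s/D\approx0.26865$.

For real schedules, put $s'=\log_2(1+\sqrt3)<1.45$. Theorem 4.1 states that
$$V^{\mathbb R}_{N,N+1}\ge\frac1{16(N+1)^{s'}}\qquad(N\ge1),\tag{3}$$
$$V^{\mathbb R}_{N,d}\ge cN^{-s'}\exp\{-CL^2/d\}\qquad(N\text{ large},\ d\ge6L).\tag{4}$$
The right side of (4) exceeds $N^{-3/2}$ once $N$ and $d/L$ are large. Hence (3) and (4) imply the real-step bounds [1, (2) and (3)], whose exponent is about $1.557$. We do not treat the other results of [1], including its curves for logarithmic and smaller dimensions.

### 1.1 Relation to known bounds

Altschuler–Parrilo [2] constructed schedules with gap $O(N^{-s})$; see Grimmer–Shu–Wang [3] for compositions at every horizon. Ma–Chen [4] introduced lower bounds based on selected long steps. Jung–Cho–Yun [5] chained functions of adjacent coordinates and obtained the exponent $s'$ for positive schedules. Ye–Liu [6] bent the trajectory between selected steps and reached $N^{-s-o(1)}$ for nonnegative schedules. Bell [1] let the bending depend on the scale. He controlled the dimension by charging a factor $e^\theta$ for each selected step and keeping a prefix of an optimal selection. We use all of these ideas and prove everything we need from them.

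Jeong–Hong [8] have since proved the sharp bound $cN^{-s}$ for real schedules, by an argument of about forty pages. For large $N$ their theorem is stronger than (2) and (3). It is stated in unrestricted dimension and does not contain (1) or (4).

Our proof is shorter than that of [1] for four reasons.

1. The gradients lie on a logarithmic spiral, for which the turning estimate is the imaginary part of one identity.
2. The selection bound follows by moving mass between two steps and applying the intermediate value theorem. This replaces the extremal schedules, log-submodularity and tight-set perturbations of [5, Lemma 3.2] and [1, Lemma 3.7 and Proposition 3.8].
3. The remaining scalar inequality follows from Cauchy–Schwarz. This replaces the two potentials and the second-order expansion of [1, Lemmas 3.5 and 3.6].
4. We choose $\theta$ from the sum of the given schedule. Very large steps then need no separate treatment, which removes the polynomial estimates and the insertion theorem [1, Section 2 and Theorem 3.10].

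## 2 Chains of planar functions

This section is the gluing construction of Ye–Liu [6, Section 3.1] in translated coordinates. Steps may have either sign here.

For a compact convex set $K\ni0$, put
$$f_K(z)=\max_{g\in K}\big\{\langle g,z\rangle-\tfrac12\|g\|^2\big\}=\tfrac12\|z\|^2-\tfrac12\operatorname{dist}(z,K)^2.$$
This function is nonnegative and convex. Its gradient is the projection $\Pi_K$, so it is 1-smooth. It vanishes at $z$ if $\langle g,z\rangle\le0$ for all $g\in K$.

A *block* is a list of steps $h_1,\dots,h_{m+1}$ with $m\ge0$. A *link* for the block is a nonnegative convex 1-smooth function $\varphi$ on $\mathbb R^2$, together with a gradient descent trajectory $(u_t,v_t)_{t=0}^{m+1}$ of $\varphi$ under these steps, such that

- **(a)** $u_0>0$, $v_{m+1}>0$, and $u_t\ge0\ge v_t$ for $t\le m$;
- **(b)** $\varphi(u,v_0)=0$ for all $u\le0$;
- **(c)** $\partial_2\varphi(u,v)=0$ whenever $v\ge0$.

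The *gain* of the link is $v_{m+1}/u_0$.

**Lemma 2.1 (Chaining).** *Let $h\in\mathbb R^N$ consist of $q<d$ blocks having links with gains $\rho_1,\dots,\rho_q$, followed by a possibly empty tail whose partial sums are at most $S$, where $S\ge0$. Then*
$$W_{N,d}(2h)\ge\frac{(\rho_1\cdots\rho_q)^2}{4(1+2S)}.$$

*Proof.* Put $A_i=\rho_1\cdots\rho_{i-1}$, so $A_1=1$. Replacing $\varphi$ by $\mu^2\varphi(\cdot/\mu)$ multiplies the trajectory of a link by $\mu>0$. We may therefore assume that the $i$th link $\varphi_i$ starts with $u=A_i$ and ends with $v=A_{i+1}$. With $\delta=A_{q+1}/(1+2S)$, define on $\mathbb R^{q+1}$
$$F(y)=\sum_{i=1}^q\varphi_i(y_i,y_{i+1})+f_{[0,\delta]}(y_{q+1}).$$
The odd-numbered terms involve disjoint sets of coordinates, and so do the even-numbered terms. Hence $F/2$ is convex and 1-smooth. Its iterates under $2h$ are those of $F$ under $h$.

Start with $y_1=1$ and with each $y_{i+1}$ equal to the value $v_0\le0$ of the $i$th link. By (b), changing $y_1$ to $0$ gives a zero of $F\ge0$. So there is a minimizer at distance one.

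Suppose that when block $i$ begins, $y_i=A_i$ and all later coordinates have their initial values. As long as $y_i\ge0\ge y_{i+1}$, term $i-1$ does not act on $y_i$, by (c). The terms after the $i$th vanish, by (b), and being nonnegative they have zero gradient. Thus $(y_i,y_{i+1})$ follows the trajectory of the $i$th link, and later coordinates stay fixed. By (a), this persists at every query in the block. The block ends with $y_{i+1}=A_{i+1}$, which continues the induction.

During the tail, (c) shows that only the last term acts on $y_{q+1}$. This coordinate starts at $(1+2S)\delta$ and moves with gradient $\delta$, never falling below $(1+S)\delta$. The final value of $F/2$ is therefore at least $(1+2S)\delta^2/4$. $\square$

## 3 Nonnegative schedules

We construct links that lose little, bound the best product of their gains, and then count coordinates.

**Theorem 3.1.** *There are absolute constants $c,C,N_0>0$ such that (1) holds for $N\ge N_0$ and $d\ge6\log N$, and (2) holds for all $N\ge1$.*

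### 3.1 A logarithmic spiral

As in [6], the trajectory is built backward from its end. The spiral replaces the circular arc of [6] and the arcsine profile of [1, Lemma 3.3].

**Lemma 3.2 (Spiral link).** *Let $h_1,\dots,h_m\ge0$ have sum $S$, and let $h_{m+1}=1+b$ with $b>0$. If $0<\gamma\le1$ and*
$$\ell\ge e^{\pi\gamma/2}\big(1+S+\gamma^{-1}e^{\pi/(2\gamma)}\big),\tag{5}$$
*then the block has a link of gain $b/\ell$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put
$$\alpha=\frac\pi2-\gamma,\qquad\beta=\frac{e^{\gamma\alpha}}{\cos\gamma},\qquad g(\psi)=\beta e^{(\gamma+\mathrm i)\psi}\quad(-\alpha\le\psi\le0).$$
Then $\operatorname{Im}g(-\alpha)=-1$. Also $\beta\le e^{\pi\gamma/2}$, because $\cos\gamma\ge e^{-\gamma^2}$. Let $K$ be the convex hull of this arc and $0$. It lies in the half-strip $[0,\beta]\times(-\infty,0]$ and contains the top edge of that half-strip.

In particular, $g(0)=\beta$ is an outer normal to $K$ at $g(0)$. Moreover, $(1-\mathrm i\gamma)g(\psi)$ is an outer normal at $g(\psi)$ for every $\psi$. Indeed,
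$$\langle(1-\mathrm i\gamma)g(\psi),g(\psi+\delta)\rangle=|g(\psi)|^2e^{\gamma\delta}(\cos\delta-\gamma\sin\delta)$$
is positive at $\delta=0$, and its derivative in $\delta$ has the sign of $-\sin\delta$.

Call $z$ *regular* if, for some $\psi\in[-\alpha,0]$,
$$z=(1+\sigma-\mathrm i\gamma\tau)g(\psi),\qquad0\le\tau\le\sigma,\qquad1+\tau\le e^{(\psi+\alpha)/\gamma},$$
where $\sigma=\tau$ unless $\psi=0$. For such a point, $z-g(\psi)$ is a nonnegative combination of the normals above. Hence $\Pi_Kz=g(\psi)$.

We claim that for each regular $z$ and each $h\ge0$ there is a regular $z'$ with $z'-h\Pi_Kz'=z$. If $\psi=0$, add $h$ to $\sigma$. Otherwise, for $0\le\delta\le-\psi$ write
$$z'=z+hg(\psi+\delta)=(1+\sigma'-\mathrm i\gamma\tau')g(\psi+\delta),$$
so that
$$1+\sigma'-\mathrm i\gamma\tau'=h+e^{-(\gamma+\mathrm i)\delta}(1+\tau-\mathrm i\gamma\tau).$$
The imaginary part reads $\tau'=e^{-\gamma\delta}\big(\tau\cos\delta+\gamma^{-1}(1+\tau)\sin\delta\big)$. Therefore
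$$1\le1+\tau'\le(1+\tau)(1+\delta/\gamma)\le e^{(\psi+\delta+\alpha)/\gamma}.$$
The difference $\sigma'-\tau'$ is continuous in $\delta$ and equals $h\ge0$ at $\delta=0$. Take $\delta$ to be its first zero, or $\delta=-\psi$ if it has none. Then $z'$ is regular, which proves the claim.

Starting from the regular point $z_m=g(-\alpha)$, the claim gives a trajectory $z_0,\dots,z_m$ of $f_K$. The last step leads to $z_{m+1}=-bg(-\alpha)$, whose imaginary part is $b$. The points $z_0,\dots,z_m$ are nonnegative combinations of arc points. They lie in the closed fourth quadrant, and $\operatorname{Re}z_0\le\beta(1+S)$. In both cases of the definition of regularity,
$$|\operatorname{Im}z_0|\le2\beta(1+\tau)\le2\beta e^{\alpha/\gamma}\le\beta e^{\pi/(2\gamma)}.$$
By (5), the number $u_*=\ell-\operatorname{Re}z_0$ is at least $|\operatorname{Im}z_0|/\gamma$.

Set $\varphi(z)=f_K(z-u_*)$ and $u_t+\mathrm iv_t=z_t+u_*$. Then (a) holds, with $u_0=\ell$ and $v_{m+1}=b$. Every $g\in K$ has $\operatorname{Re}g\ge\tan\gamma\,|\operatorname{Im}g|\ge\gamma|\operatorname{Im}g|$. So for $u\le0$,
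$$\langle g,u-u_*+\mathrm iv_0\rangle\le(|v_0|-\gamma u_*)\,|\operatorname{Im}g|\le0,$$
which gives (b). A point of the closed upper half-plane projects onto the half-strip at a point of its top edge. That point lies in $K$, so it is also the projection onto $K$. This gives (c). $\square$

Define
$$\varepsilon(r)=\frac{\pi^2}{4r}+r^{-3/2}.$$
Given a large $X\ge1+S$, put $r=\log X$ and choose $\gamma$ by $\pi/(2\gamma)=r-3\log r$. The right side of (5) is then at most
$$X(1+r^{-2})\exp\frac{\pi^2}{4(r-3\log r)}=X\exp\Big\{\frac{\pi^2}{4r}+O\Big(\frac{\log r}{r^2}\Big)\Big\}.$$
We can thus fix an absolute constant $r_0\ge6$ such that the block has a link of gain $b/\ell$ whenever
$$X\ge\max\{e^{r_0},1+S\},\qquad\ell\ge Xe^{\varepsilon(\log X)}.\tag{6}$$

### 3.2 Selection by moving mass

Let $a\ge1$. Let $\Omega$ be continuous and strictly increasing on $[a,\infty)$, with $\Omega(X)\ge X$. Let $\Phi$ map the positive integers into $[a,\infty)$, with $\Phi(1)=a$. Call the pair $(\Omega,\Phi)$ *admissible* if
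$$\big[\Phi(m+n)-\Phi(m)-\Phi(n)\big]\,\Omega(\Phi(m+n))\ge\Omega(\Phi(m))\,\Omega(\Phi(n))\qquad(m,n\ge1).\tag{7}$$
In that case $\Phi$ is superadditive and increasing.

A *string* is a list $(x_0,b_1,x_1,\dots,b_n,x_n)$ with $x_j\ge a$ and $b_j\ge0$. Deleting the entries $b_i$ for $i\in I\subseteq\{1,\dots,n\}$ cuts it into $|I|+1$ *pieces*, each of which is again a string. If their sums are $X_1,\dots,X_{|I|+1}$, the *score* of $I$ is
$$G(I)=\frac{\prod_{i\in I}b_i}{\prod_j\Omega(X_j)}.$$

**Lemma 3.3 (Selection).** *Let $(\Omega,\Phi)$ be admissible. Suppose $x_j\le\Phi(m_j)$ for positive integer weights $m_j$ with total $M$. Then*
$$\max_IG(I)\ge1/\Omega(\Phi(M)).\tag{8}$$
*Moreover, each piece of a maximizing set has sum at most $\Phi(m)$, where $m$ is the total weight in that piece.*

*Proof.* Cutting a piece of a maximizing set cannot raise the score. So the best score of such a piece, viewed as a string with sum $X$, is $1/\Omega(X)$. The last assertion thus follows from (8) applied to that piece.

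We prove (8) by induction on $n$. The case $n=0$ is clear. For $n=1$, the empty set works if the string has sum at most $\Phi(M)$. Otherwise $b_1>\Phi(M)-\Phi(m_0)-\Phi(m_1)$, and $\{1\}$ works by (7).

Let $n\ge2$. In two cases there is a shorter string that satisfies the hypothesis with the same $M$, and whose scores all occur among the original scores. In these cases (8) follows by induction.

(i) *Some $b_i$ is zero.* Replace $x_{i-1},0,x_i$ by their sum, and use superadditivity.

(ii) *Some maximizing set $I$ is neither empty nor full.* Replace each piece of $I$ by its sum. The pieces are shorter strings because $I$ is nonempty, so their sums obey the required bounds by induction. The new string is shorter because $I$ is not full.

Now suppose that the maximal score $G_0$ is less than $1/\Omega(\Phi(M))$. Transfer mass continuously from the smaller of $b_1,b_2$ to the other, until the smaller one is zero. Their sum is constant and their product does not increase. Hence the scores of the empty set and the full set stay at most $G_0$.

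The maximal score varies continuously, and by (i) it ends at or above $1/\Omega(\Phi(M))$. At some moment it lies strictly between $G_0$ and $1/\Omega(\Phi(M))$. A maximizing set at that moment is neither empty nor full, contradicting (ii). $\square$

### 3.3 An admissible pair

The first bound below is a rearranged form of the silver inequality of Ye–Liu [6], as stated in [1, (20)]; see also [5, Lemma C.4]. For integer $p$ it is a familiar competition inequality.

**Lemma 3.4 (Power inequality).** *For $p\ge1$ and $\xi>0$,*
$$\big((1+\xi)^p-1\big)\big((1+1/\xi)^p-1\big)\ge\max\big\{(2^p-1)^2,\ \xi^{p-1}\big\}.$$

*Proof.* The left side equals $p^2\int_0^1(1+\xi t)^{p-1}dt\int_0^1(1+t/\xi)^{p-1}dt$. Since $(1+\xi t)(1+t/\xi)\ge(1+t)^2$, Cauchy–Schwarz gives the first bound. For the second, the two factors are at least $\xi^p$ and $1/\xi$. $\square$

Put
$$P(t)=\log_2\big(1+\sqrt{1+e^t}\big),\qquad\eta(r)=\varepsilon(r_0+sr),\qquad a=e^{r_0+28s}.$$
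Then $P(0)=s$ and $P'(t)=\big(1-(1+e^t)^{-1/2}\big)/(2\log2)$. In particular $P'(0)=1/D$, $0<P'<1$, and $P''$ is bounded. On $[0,\infty)$ the function $\eta$ is convex and decreasing, with $0<\eta\le1/2$ and $|\eta'|<1$.

For a parameter $\theta\ge0$ and real $n\ge1$, define
$$\Phi(n)=a\exp\int_0^{\log n}P(\theta+\eta(r))\,dr,\qquad\Omega(\Phi(n))=\Phi(n)\,e^{\theta+\eta(28+\log n)}.\tag{9}$$
The integrand exceeds $s$, and $s>|\eta'|$. So (9) defines a continuous, strictly increasing function $\Omega$ on $[a,\infty)$. Also $\log\Phi(n)\ge r_0+s(28+\log n)$, and therefore
$$e^\theta Xe^{\varepsilon(\log X)}\le\Omega(X)\le2e^\theta X.\tag{10}$$

**Lemma 3.5 (Admissibility and growth).** *For every $\theta\ge0$ the pair (9) is admissible, and for all $N\ge1$,*
$$\log\Phi(N)\le sL+\kappa_0\log(1+L)+L\min\{\theta,\ \theta/D+C\theta^2\}+C.\tag{11}$$

*Proof.* Let $m\le n$. Write $x,y,z$ for $\Phi(m),\Phi(n),\Phi(m+n)$, and put $r=\log(m+n)$. Then (7) is equivalent to
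$$\Big(\frac zx-1\Big)\Big(\frac zy-1\Big)\ge1+e^{\theta+E},\qquad E=\eta(28+\log m)+\eta(28+\log n)-\eta(28+r).$$
Let $p=P(\theta+\eta(r))>5/4$ and $\xi=n/m$. The integrand in (9) decreases, so $z/x\ge(1+\xi)^p$ and $z/y\ge(1+1/\xi)^p$. Both bounds of Lemma 3.4 thus apply to the left side.

If $\log m\ge r-14$, convexity gives $E\le2\eta(r+14)-\eta(r+28)\le\eta(r)$. The bound $(2^p-1)^2=1+e^{\theta+\eta(r)}$ then suffices. Otherwise $\xi>e^{14}-1>2^{20}$. Since $p-1\ge p/5$ and $E\le1$,
$$\xi^{p-1}\ge16^p\ge4(2^p-1)^2\ge4(1+e^\theta)\ge1+e^{\theta+E}.$$

For (11), the properties of $P$ give
$$P(\theta+\eta)\le s+\eta/D+C\eta^2+\min\{\theta,\ \theta/D+C\theta^2\}.$$
Integrate, using $\int_0^L\eta\le\frac{\pi^2}{4s}\log(1+L)+C$ and $\int_0^\infty\eta^2<\infty$. $\square$

### 3.4 Counting coordinates

For a schedule $h\in[0,\infty)^N$ and an admissible pair, put $b_t=\max\{h_t-1,0\}$ and
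$$T=1+\sum_th_t,\qquad\Lambda=\Phi(N),\qquad\lambda=\Omega(\Phi(2N)),\qquad R=\lambda^2/\Lambda\ge\lambda.$$
We use the string
$$(a,b_1,a,b_2,\dots,a,b_N,\Lambda),$$
giving weight $1$ to each entry $a$ and weight $N$ to $\Lambda$. The large terminal entry is a device of [5]. By Lemma 3.3, this string and every piece cut from it have maximal score at least $1/\lambda$.

Take the pair (9) and put $w=W_{N,d}(2h)$. Choose $0=t_0<t_1<\dots<t_k\le N$ with $0\le k<d$ and $b_{t_1},\dots,b_{t_k}>0$. Cut the string at these entries, obtaining pieces with sums $X_1,\dots,X_{k+1}$. Since $a+b_t\ge h_t$, we have $X_i\ge a+\sum_{t_{i-1}<t<t_i}h_t$ for $i\le k$. By (6) and (10), the block ending at $t_i$ has a link of gain $e^\theta b_{t_i}/\Omega(X_i)$. Lemma 2.1 gives
$$w\ge\frac{e^{2\theta k}}{4(1+2S)}\prod_{i=1}^k\Big(\frac{b_{t_i}}{\Omega(X_i)}\Big)^2,\qquad S=\sum_{t>t_k}h_t.\tag{12}$$

**Proposition 3.6 (Two bounds).** *Let $h\ge0$, let $(\Omega,\Phi)$ be any admissible pair, and let $\theta\ge0$. Suppose a number $w$ satisfies (12) for all such choices of $t_1,\dots,t_k$. If $d>N$, then $w\ge1/(4R)$. If $e^{\theta(d-1)}=T$, then*
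$$w\ge\frac1{8R}\qquad\text{and}\qquad w\ge\frac T{8dR^2}.\tag{13}$$

*Proof.* Let $I=\{t_1<\dots<t_q\}$ have the maximal score $G\ge1/\lambda$. Each $b_{t_i}$ is positive, since $G>0$.

*Suppose $q<d$*, as is always the case when $d>N$. Use (12) with $k=q$. The last piece satisfies $\Omega(X_{q+1})^2\ge(\Lambda+S)^2\ge\Lambda(1+2S)$, so
$$w\ge\Lambda G^2/4\ge1/(4R).$$
Cutting at any one $b_t$, and then optimally on both sides, shows that $b_t\le\lambda^2G$. By Lemma 3.3, each piece of $I$ has sum at most $\Phi(2N)\le\lambda\le\lambda^2G$. The string has sum at least $T$, and it consists of $q$ deleted entries and $q+1$ pieces. Hence $T\le2d\lambda^2G$, and
$$w\ge\frac\Lambda4\cdot\frac1\lambda\cdot\frac T{2d\lambda^2}\ge\frac T{8dR^2}.$$

*Suppose $q\ge d$ and $e^{\theta(d-1)}=T$.* The set $\{t_1,\dots,t_{d-1}\}$ maximizes the score of the string preceding $b_{t_d}$, since otherwise $I$ could be improved. Therefore
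$$\prod_{i<d}\frac{b_{t_i}}{\Omega(X_i)}\ge\frac{\Omega(X_d)}\lambda\ge\frac1R.$$
Use (12) with $k=d-1$ and with $k=0$, bounding $1+2S$ by $2T$. This gives $w\ge T/(8R^2)$ and $w\ge1/(8T)$. The geometric mean of these bounds is $1/(8R)$. $\square$

*Proof of Theorem 3.1.* Write the given schedule as $2h$, let $w$ be its worst-case gap, and use the pair (9). By (9) and (10), $\lambda\le Ce^{2\theta}\Lambda$. So (11) gives
$$\log R\le sL+\kappa_0\log(1+L)+L\min\{\theta,\ \theta/D+C\theta^2\}+4\theta+C.\tag{14}$$
For $d=N+1$, take $\theta=0$. Then $w\ge1/(4R)$ proves (2).

For (1), take $\theta=(\log T)/(d-1)$. We may assume $d\le\lceil L^2\rceil$, because at that dimension the exponential in (1) is already bounded below by a positive constant. We may also assume $w\le N^{-s}$, since otherwise there is nothing to prove. The second bound in (13) and (14) then give
$$\log T\le\log(8d)+2\log R-sL\le sL+C\log L+\frac{2(L+4)}{d-1}\log T.$$
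For large $N$, the coefficient of $\log T$ on the right is at most $3L/d\le1/2$. Hence $\log T\le(sL+C\log L)(1+6L/d)$, and
$$\theta\le\frac{sL}d+C\Big(\frac{\log L}d+\frac{L^2}{d^2}\Big).$$
In particular $\theta\le CL/d\le C$. Substitution in (14) yields
$$\log R\le sL+\kappa_0\log L+\frac sD\frac{L^2}d+C\Big(1+\frac{L\log L}d+\frac{L^3}{d^2}\Big).$$
Finally, $L\log L/d\le L^{3/2}/d\le1+L^3/d^2$. The first bound in (13) now proves (1). $\square$

## 4 Real schedules

For steps of either sign we keep the gradient of each link constant and pass to the running maximum of the partial sums, following Ye–Liu [7, Appendix D]. For positive schedules, the bound obtained below in dimension $N+1$ is that of Jung–Cho–Yun [5, Theorem 3.3].

**Theorem 4.1.** *Inequality (3) holds for all $N\ge1$. There are absolute constants $c,C,N_0>0$ such that (4) holds for $N\ge N_0$ and $d\ge6\log N$.*

*Proof.* Consider a real block with partial sums $H_0=0,H_1,\dots,H_{m+1}$. Let $S=\max_{t\le m}H_t$, and suppose $H_{m+1}=S+1+b$ with $b>0$. We claim that the block has a link of gain $b/\ell$ for every $\ell\ge2(1+S)$.

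Let $K\subset\mathbb C$ be the triangle with vertices $0$, $1$, $1-\mathrm i$, and put $z_t=(1+S-H_t)(1-\mathrm i)$. Then $\Pi_Kz_t=1-\mathrm i$ for $t\le m$. So these points form a trajectory of $f_K$, with $\operatorname{Im}z_{m+1}=b$. Translate by $u_*=\ell-(1+S)\ge|\operatorname{Im}z_0|$. Every $g\in K$ has $\operatorname{Re}g\ge|\operatorname{Im}g|$, and $K$ lies in the half-strip $[0,1]\times(-\infty,0]$ and contains its top edge. Conditions (a)–(c) follow as in the last paragraph of the proof of Lemma 3.2.

Now write the given schedule as $2h$, with worst-case gap $w$. Let $H_t$ be the partial sums of $h$, and put
$$\bar h_t=\max_{0\le j\le t}H_j-\max_{0\le j<t}H_j\ge0.$$
For $\theta\ge0$ take
$$a=1,\qquad\Omega(X)=2e^\theta X,\qquad\Phi(n)=n^p,\qquad p=P(\theta+\log2)\le s'+\theta.$$
This pair is admissible by Lemma 3.4, since $(2^p-1)^2=1+2e^\theta$. Form the string of Section 3.4 and the numbers $b_t,T,\Lambda,\lambda,R$ from $\bar h$.

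At time $0$, and at every time with $b_t>0$, the partial sum equals its running maximum. So a block of $h$ between two such times $t_{i-1}<t_i$ has the form above, with $S=\sum_{t_{i-1}<t<t_i}\bar h_t$ and $b=b_{t_i}$. It has a link of gain $b_{t_i}/(2X_i)=e^\theta b_{t_i}/\Omega(X_i)$. Likewise, the partial sums of the tail are at most $\sum_{t>t_k}\bar h_t$. By Lemma 2.1, $w$ satisfies (12) for $\bar h$.

For (3), take $\theta=0$. Then $\Lambda=N^{s'}$ and $\lambda^2=4(1+\sqrt3)^2\Lambda^2<32\Lambda^2$. Apply (12) to a maximizing set. Its score is at least $1/\lambda$, and its last piece has $\Omega(X)\ge2(\Lambda+S)$. Since $(\Lambda+S)^2\ge(2\Lambda-1)(1+2S)$,
$$w\ge\frac{(\Lambda+S)^2}{(1+2S)\lambda^2}\ge\frac{2\Lambda-1}{32\Lambda^2}\ge\frac1{16(\Lambda+1)}\ge\frac1{16(N+1)^{s'}}.$$

For (4), take $\theta=(\log T)/(d-1)$. As before, we may assume $d\le\lceil L^2\rceil$ and $w\le1$. Here $R=4e^{2\theta}(4N)^p$, so
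$$\log R\le s'L+(L+4)\theta+C.$$
The second bound in (13) gives $\log T\le CL+\frac12\log T$, and hence $\theta\le CL/d$. The first bound in (13) then gives (4). $\square$

## 5 Open questions

By [8], the factor $(\log N)^{-\kappa_0}$ can be removed in unrestricted dimension. In our proof it comes only from the turning loss $\pi^2/(4\log X)$ of the spiral. We do not know whether it can be removed in dimension $O((\log N)^2)$. We also do not know whether (1) holds for real schedules, since Lemma 3.2 uses the signs of the steps.
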